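# Randomized Separation of Partition Inequalities with a Linear Number of Minimum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the separation problem for the partition inequalities of the (1,2)-survivable network design problem, in a connected graph with $n$ nodes, $m$ edges and terminal set $T$. Barahona and Kerivin reduced it to $O(|T|n^3)=O(n^4)$ minimum cut problems. We give a randomized algorithm that finds a most violated inequality with probability at least $2/3$. It uses $O(|T|)$ minimum cuts in networks of size $O(m+n\log n)$, and $m^{1+o(1)}$ further time. For polynomially bounded weights with a polynomially bounded common denominator, the total time is $|T|\,m^{1+o(1)}$. Under the Orthogonal Vectors hypothesis, the exponent in this bound is optimal on sparse graphs.

## 1. Introduction

A communication network has to connect all of its sites. For some of them, the *terminals*, service should also continue after the loss of a link. Given a graph $G=(V,E)$ with edge costs and a terminal set $T\subseteq V$, the *(1,2)-survivable network design problem* asks for a cheapest connected spanning subgraph with two edge-disjoint paths between any two terminals.

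Grötschel, Monma and Stoer [13] introduced the partition inequalities for this problem and for its extension to general connectivity requirements. They proved that separation is NP-hard for general requirements [14]. In the (1,2) case, Kerivin and Mahjoub [17] obtained a polynomial algorithm from submodular function minimization. Barahona and Kerivin [3] then gave a deterministic algorithm that solves $|T|-1$ submodular flow problems, each with $O(n^3)$ minimum cuts. To our knowledge, their total of $O(n^4)$ minimum cuts, or $O(n^7)$ time, has remained the best bound. Bérczi, Chandrasekaran, Király and Szabo [4] have since given polynomial algorithms for partitions that separate two terminals, with general submodular functions.

Without terminals much more is known. Fleischmann, Li, Saranurak and Wang [10] found a way to sample a tree that crosses an unknown minimum directed cut only once. Building on it, Chandrasekaran and Sagar [6] solved the terminal-free problem in randomized almost-linear time for polynomially bounded data.

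In this paper we show that $O(|T|)$ minimum cuts suffice with terminals (Theorem 1 and Corollary 1). The algorithm accepts arbitrary nonnegative weights and needs $m^{1+o(1)}$ time besides these cuts. It is randomized, and its networks have $O(m+n\log n)$ nodes and arcs, whereas those of [3] have $n+2$ nodes. For polynomially bounded data its total time is $|T|\,m^{1+o(1)}\le n^{3+o(1)}$. We also show that, under the Orthogonal Vectors hypothesis, the factor $|T|$ cannot be reduced polynomially on sparse graphs (Theorem 2).

Recovering a cut from a tree that crosses it few times is an idea of Karger [16], and our tree sampler is adapted from [6,10,11]. With terminals, one sampled tree may almost never be good enough. Our main new step is to derive a second tree from the first, so that the two together determine the optimum. Neither tree depends on a choice of a pair of terminals to separate.

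Section 2 presents the inequalities and a first reduction. Section 3 gives a cut formulation for a pair of trees, and Section 4 describes the sampler. Section 5 constructs the second tree and proves the main theorem. Section 6 contains the lower bound, and Section 7 some final remarks.

We close this section with notation. The input graph is simple and connected, $n=|V|$, $m=|E|$, and $|T|\ge2$. We fix a terminal $s$ and put $M=m+n\log n$. For $U\subseteq V$, the set of edges with both ends in $U$ is $E(U)$. For a partition $P$ of $U$, the edges of $E(U)$ between different sets of $P$ form $\delta(P)$. We say that $P$ *separates* $T$ if at least two of its sets contain terminals. We write $x(A)=\sum_{e\in A}x(e)$, and $\chi^A$ for the incidence vector of $A$.

A *tree on $V$* is a spanning tree that need not be a subgraph of $G$. For such a tree $F$, the path in $F$ between the ends of an edge $e$ is $F(e)$. A node set is *$F$-connected* if it induces a connected subgraph of $F$.

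In the *directed Steiner cut problem* we are given a capacitated digraph, a root and a set of sinks. We seek a minimum cut whose source side contains the root and misses at least one sink. It can be solved with one minimum cut per sink.

## 2. Partition inequalities

### 2.1. Preliminaries

The partition inequality of a partition $P$ of $V$ is

$$x(\delta(P))\ \ge\ \begin{cases}|P| & \text{if $P$ separates $T$,}\\ |P|-1&\text{otherwise.}\end{cases}\tag{1}$$

Fix $x\in\mathbb R_+^E$. The *violation* of $P$ is the right-hand side of (1) minus the left-hand side. The trivial partition has violation zero. So a partition of maximum violation either gives a most violated inequality or shows that all of them hold.

For a partition $P$ of a nonempty set $U\subseteq V$, let

$$\sigma(P)=x(\delta(P))-|P|+1 .$$

Let $\mu(U)\le0$ be the minimum of $\sigma$ over the partitions of $U$. A partition that attains it is *optimal* for $U$, and $U$ is *strong* if $\mu(U)=0$. Cunningham [7] found an optimal partition with $m$ minimum cuts, and Barahona [2] with $n$. The case $T=V$ of (1) was treated by Baïou, Barahona and Mahjoub [1] with $O(n^3)$ minimum cuts.

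The *forest polytope* is the convex hull of the incidence vectors of forests. By Edmonds [8], its intersection with $\{y: y\le x\}$ is a polymatroid, and

$$\max\{y(E(U)) : y\le x,\ y \text{ in the forest polytope}\}=|U|-1+\mu(U).\tag{2}$$

For $\emptyset\ne Y\subseteq U$, let $P\vee Y$ arise from $P$ by merging all sets that meet $Y$. Let $P_Y$ be the partition that $P$ induces on $Y$.

**Lemma 1.** *Let $P$ be a partition of $U$.*

*(i) Replacing a set $W\in P$ by a partition $Q$ of $W$ adds $\sigma(Q)$ to $\sigma(P)$. In particular, the sets of an optimal partition are strong.*

*(ii) $\sigma(P)\ge\sigma(P\vee Y)+\sigma(P_Y)$ for $\emptyset\neq Y\subseteq U$.*

*Proof.* Part (i) follows from the definition. For (ii), the sets $\delta(P\vee Y)$ and $\delta(P_Y)$ are disjoint subsets of $\delta(P)$, and $|P\vee Y|+|P_Y|=|P|+1$. $\square$

### 2.2. The present study

We first reduce the problem to a strong graph.

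**Lemma 2.** *Let $P_0$ be optimal for $V$. If $P_0$ separates $T$, it has maximum violation. Otherwise let $C\in P_0$ contain $T$, and let $Q$ minimize $\sigma$ among the partitions of $C$ that separate $T$. Then $C$ is strong. If $\sigma(Q)\ge1$ then $P_0$ has maximum violation, and if $\sigma(Q)<1$ then $(P_0\setminus\{C\})\cup Q$ does.*

*Proof.* The violation of $P$ is $1-\sigma(P)$ if $P$ separates $T$, and $-\sigma(P)$ otherwise. This gives the first claim. In the second case $C$ is strong by Lemma 1(i). If $P$ separates $T$, then Lemma 1(ii) gives

$$\sigma(P)\ge\sigma(P\vee C)+\sigma(P_C)\ge\sigma(P_0)+\sigma(Q).$$

By Lemma 1(i), the partition $(P_0\setminus\{C\})\cup Q$ attains this bound. $\square$

It remains to find, in a strong graph, a partition that separates $T$ and minimizes $\sigma$, provided that this minimum is less than 1.

Following [6], define the *excess* of a tree $F$ for a partition $P$ by

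$$z_F(P)=\sum_{W\in P}\big(\text{number of components that $W$ induces in $F$}-1\big).$$

A tree of excess zero would let us recover the optimum. However, sampling only bounds the expected excess by about $\sigma(P)$, which can be arbitrarily close to 1. We shall therefore work with a tree of excess at most one.

## 3. A minimum cut formulation

We need a compact encoding of tree paths. The doubling construction below is standard; [6,10] use a similar device.

**Lemma 3.** *Given a tree $F$ on $V$, one can build in $O(M\log n)$ time an acyclic digraph of size $O(M)$ and depth $O(\log n)$, with a node for each $e\in E$ and a node for each $f\in F$, such that $e$ reaches $f$ if and only if $f\in F(e)$.*

*Proof.* Root $F$. Create a node for each upward path whose length is a power of two. The paths of length one are the edges of $F$, and each longer path has arcs to its two halves. An upward path is the union of at most two such paths, which may overlap. So $F(e)$ is the union of at most four of them, and we join $e$ to these. $\square$

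Let $H$ be a tree on $V$ or the symbol $*$. If $H$ is a tree, a partition of $U$ is *$H$-admissible* when all its sets are $H$-connected. The only $*$-admissible partition of $U$ is $\{U\}$.

A partition of $V$ *fits* $(H_1,H_2)$ if, for some $U$ with $s\in U$ and $T\not\subseteq U$, it consists of an $H_1$-admissible partition of $U$ and an $H_2$-admissible partition of $V\setminus U$. Such a partition separates $T$.

Part (i) of the next lemma corresponds to the recovery step of [6]. Part (ii) extends it to two trees and to terminals.

**Lemma 4.** *(i) For a tree $F$, minimizing $\sigma$ over the $F$-admissible partitions of $V$ reduces to one minimum cut.*

*(ii) Minimizing $\sigma$ over the partitions that fit $(H_1,H_2)$ reduces to one directed Steiner cut problem with $|T|-1$ sinks.*

*Both networks have size $O(M)$ and can be built in $O(M\log n)$ time.*

*Proof.* Put $g(W)=x(E(W))-|W|+1$. Then $\sigma(P)=g(V)-\sum_{W\in P}g(W)$ for every partition $P$ of $V$, so we maximize the last sum. Represent $U$ by 0-1 variables $u_v$, $v\in V$. We first model an $H$-admissible partition of $U$.

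Suppose $H$ is a tree. Introduce a 0-1 variable $\alpha_i$ for each node $i$ of the digraph of Lemma 3. Impose $\alpha_i\le\alpha_j$ for each arc $(i,j)$, and $\alpha_f\le u_v$ for each end $v$ of each $f\in H$. The objective is

$$\sum_{e\in E}x(e)\alpha_e-\sum_{f\in H}\alpha_f .$$

The set $J=\{f\in H:\alpha_f=1\}$ can be any set of edges of $H$ inside $U$. Given $J$, it is feasible and best to put $\alpha_e=1$ exactly when $H(e)\subseteq J$. The objective then equals the sum of $g(W)$ over the components $W$ of $(U,J)$. These components range over all $H$-admissible partitions of $U$.

Suppose $H=*$. Impose $\alpha_e\le u_v$ for each end $v$ of each $e\in E$, and take the objective $\sum_e x(e)\alpha_e-\sum_v u_v+1$. Its maximum for fixed $U$ is $g(U)$.

For (ii), use this model for $H_1$, and a separate copy for $H_2$ with $1-u_v$ in place of $u_v$. In the second copy substitute $\alpha_i=1-\bar\alpha_i$. Every constraint now says that one variable is at most another, and the sum of the two objectives is linear up to a constant.

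This is a maximum closure problem, which Picard [20] reduces to a minimum cut as follows. The variables become nodes, and value 1 means the source side. A constraint $\beta\le\gamma$ becomes an infinite arc $(\beta,\gamma)$. A variable with coefficient $w>0$ gets an arc of capacity $w$ from a source $o$. One with coefficient $w<0$ gets an arc of capacity $-w$ to a sink $\omega$.

Add infinite arcs $(o,u_s)$ and $(\omega,u_t)$ for $t\in T\setminus\{s\}$. Take $o$ as the root and these nodes $u_t$ as the sinks. In a finite cut with some $u_t$ on the sink side, $\omega$ is on the sink side too, so the arcs leaving $\omega$ contribute nothing. Hence the finite Steiner cuts are exactly the feasible assignments with $s\in U$ and $T\not\subseteq U$. This proves (ii).

For (i), use one copy of the model with all $u_v=1$. $\square$

## 4. Sampling a tree

The procedure in this section is the iterated sampling of [10], on the undirected network of [6], with minimum cost flows as in [11]. We need capacities and costs at the same time, so we give the proofs. The graph need not be connected here.

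### 4.1. Preliminaries

We use two algorithms.

- A minimum cost flow, or a minimum cut, in a network of size $M$ with polynomially bounded integer data can be found deterministically in $M^{1+o(1)}$ time. The flow can be taken integral [5].
- If every nonempty node set avoiding the root of a digraph is entered by at least two arcs, then there are two arc-disjoint spanning arborescences [9]. They can be found in near-linear time [21].

Fix an ordering of $V$, and let $U_j$ consist of its first $j$ nodes. Let $G^+=(V,E^+)$ arise from $G$ by adding a spanning star $F_0$ of new edges. The sets $E(U)$ and $\delta(P)$ still contain only original edges.

Let $k$ be the least power of two with $k\ge20(m+n)$. Define capacities and costs by

$$q(e)=\frac{\lceil k\min\{x(e),1\}\rceil}{k}\quad(e\in E),\qquad q(e)=1\quad(e\in F_0),$$

$$w(e)=|\{j\in\{1,\dots,n\}: e\notin E(U_j)\}|\quad(e\in E^+).$$

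For a spanning tree $F$ of $G^+$, build a network $\mathcal N(F)$ as follows. Each $v\in V\setminus\{s\}$ has supply 1, and each $f\in F$ has demand 1. Each $e\in E^+$ gives an arc $(e^-,e^+)$ of capacity $q(e)$ and cost $w(e)$. Each end $v\ne s$ of $e$ has an arc to $e^-$. The digraph of Lemma 3 connects $e^+$ to the edges of $F(e)$. All arcs other than the $(e^-,e^+)$ have infinite capacity and zero cost. The *load* of a flow is the vector $h$ of its values on the arcs $(e^-,e^+)$.

**Lemma 5.** *(i) If $y\le q$ is a convex combination of spanning trees of $G^+$, then $\mathcal N(F)$ has a feasible flow with load $y$.*

*(ii) Given a feasible flow with load $h$ whose values are multiples of $1/k$, one can sample in $O(M\log n)$ time a spanning tree $F'$ of $G^+$ with $\mathbb E\,\chi^{F'}=(\chi^F+h)/2$.*

*Proof.* (i) Let $B$ be a spanning tree, oriented away from $s$. Deleting a set $J\subseteq F$ leaves $|J|+1$ components. So at least $|J|$ edges $e\in B$ have $F(e)\cap J\ne\emptyset$. By Hall's theorem, there is a bijection from $B$ to $F$ that sends each $e$ to an edge of $F(e)$. Route one unit from the head of each $e\in B$, through $(e^-,e^+)$, to its image. This meets all supplies and demands and has load $\chi^B$. Now take the convex combination of these flows that corresponds to $y$.

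(ii) We round the flow without bias (see [15]). Suppose that all values are multiples of $2^i/k<1$. Since supplies and demands are integers, the arcs carrying odd multiples form a subgraph with even degrees. Decompose it into undirected cycles, and push $2^i/k$ around each cycle in a uniformly random direction. This preserves nonnegativity, supplies, demands and expected values. After $\log_2k$ passes the flow is integral.

Decompose it into $n-1$ unit paths. A path that starts at $v$ and uses $(e^-,e^+)$ selects a copy of $e$, which we orient towards $v$. We obtain a multiset $B$ of arcs with $\mathbb E\,\chi^B=h$ and one arc entering each $v\ne s$. Its members $e$ are matched to distinct edges of $F$, each lying in the corresponding path $F(e)$.

Orient $F$ away from $s$, and let $\emptyset\ne W\subseteq V\setminus\{s\}$. If $W$ is not $F$-connected, two arcs of $F$ enter it. If it is $F$-connected, the arcs of $B$ inside $W$ are matched to edges of $F$ inside $W$, so there are at most $|W|-1$ of them. Since $|W|$ arcs of $B$ have their heads in $W$, one of them enters $W$, as does an arc of $F$.

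Thus the $2(n-1)$ arcs of $F$ and $B$ split into two spanning arborescences. Return one of the two uniformly at random. $\square$

### 4.2. The algorithm

Start with $F=F_0$ and repeat the following $N=\lceil\log_2(20n^2)\rceil$ times. Compute a minimum cost flow in $\mathcal N(F)$ whose values are multiples of $1/k$, and replace $F$ by the tree of Lemma 5(ii). After scaling by $k$, these flow problems have polynomially bounded integer data, whatever $x$ is.

**Lemma 6.** *The algorithm takes $M^{1+o(1)}$ time. For every $j$ and every partition $Q$ of $U_j$, the final tree $F$ satisfies*

$$\mathbb E\,z_F(Q)\le\sigma(Q)-\mu(U_j)+\tfrac1{10}.\tag{3}$$

*Proof.* The time bound follows from Lemma 5 and [5].

Let $\Pi$ be the polymatroid of vectors $y\le q$ in the forest polytope of $G^+$, and put $\rho_j=\max_{y\in\Pi}y(E(U_j))$. Forest vectors have entries at most 1, so (2) gives $\rho_j\ge|U_j|-1+\mu(U_j)$.

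The sets $E(U_j)$ form a chain, and $\chi^{F_0}\in\Pi$. The greedy algorithm [8] therefore yields $y^*\in\Pi$ with $y^*(E(U_j))=\rho_j$ for all $j$ and $y^*(E^+)=n-1$. In particular, $y^*$ is a convex combination of spanning trees. By Lemma 5(i), every load $h$ computed by the algorithm satisfies $h\le q$ and $w\cdot h\le w\cdot y^*$.

Let $\bar y=\mathbb E\,\chi^F$ for the final tree. By Lemma 5(ii),

$$\bar y=2^{-N}\chi^{F_0}+(1-2^{-N})\bar h,$$

where $\bar h$ is a convex combination of such loads. Hence $\bar y\in\Pi$, and $w\cdot\bar y\le w\cdot y^*+2^{-N}n^2$. Every $y$ with $y(E^+)=n-1$ satisfies $w\cdot y=\sum_j(n-1-y(E(U_j)))$, so

$$\sum_j\big(\rho_j-\bar y(E(U_j))\big)\le\tfrac1{20}.$$

All terms are nonnegative, and so each is at most $1/20$. Also $\bar y(\delta(Q))\le x(\delta(Q))+m/k$. Finally, a set $W$ induces at most $|W|-|F\cap E(W)|$ components in $F$. Therefore

$$\mathbb E\,z_F(Q)\le|U_j|-|Q|-\bar y(E(U_j))+\bar y(\delta(Q))\le\sigma(Q)-\mu(U_j)+\tfrac1{20}+\tfrac1{20}.\qquad\square$$

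## 5. Changing trees

In Sections 5.1 and 5.2 we assume that $V$ is strong and that some partition separating $T$ has $\sigma<1$. Let $P^*$ minimize $\sigma$ among the partitions that separate $T$, with the fewest sets in case of ties. Its sets are called *parts*, and a part containing a terminal is a *terminal part*. There are at least two terminal parts. Refining $P^*$ keeps $T$ separated, so all parts are strong by Lemma 1(i).

### 5.1. Strong sets

**Lemma 7.** *A strong set $Y$ that meets two parts meets every terminal part.*

*Proof.* Otherwise $P^*\vee Y$ separates $T$ and has fewer sets than $P^*$. By Lemma 1(ii) it also has $\sigma(P^*\vee Y)\le\sigma(P^*)$, contrary to the choice of $P^*$. $\square$

Let $X$ be a part. We say that $U\supseteq X$ *exposes* $X$ if $X$ is one of the sets of some optimal partition of $U$. By (3), if a prefix of the ordering exposes $X$, then $X$ is connected in the sampled tree with probability at least $9/10$. The next lemma is where the bound $\sigma(P^*)<1$ is essential.

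**Lemma 8.** *Let $X$ be a part and $W$ a terminal part. If two sets $U,U'\supseteq X$ satisfy $U\cap U'\cap W=\emptyset$, then one of them exposes $X$.*

*Proof.* Take an optimal partition of $U$ with the fewest sets. Since $X$ is strong, Lemma 1(ii) shows that $X$ lies in one of its sets, say $Y_1$. This set is strong. Define $Y_2\subseteq U'$ in the same way.

Suppose that $Y_1\ne X$ and $Y_2\neq X$. By Lemma 7, both $W\cap Y_1$ and $W\cap Y_2$ are nonempty, and by hypothesis they are disjoint.

Let $Y=Y_1\cup Y_2$. Write $\sigma'$ for the function $\sigma$ of the graph $G'=(Y,\,E(Y_1)\cup E(Y_2))$. For any partition $Q$ of $Y$, two applications of Lemma 1(ii) in $G'$ give

$$\sigma'(Q)\ge\sigma'(Q\vee Y_1)\ge\sigma'((Q\vee Y_1)\vee Y_2)=0.$$

The last partition is trivial because $Y_1\cap Y_2\ne\emptyset$.

Now let $Q$ arise from $P^*_Y$ by splitting $W\cap Y$ into $W\cap Y_1$ and $W\cap Y_2$. No edge of $G'$ joins these two sets, since one of its ends would lie in $W\cap Y_1\cap Y_2$. Using Lemma 1(ii) and the fact that $V$ is strong, we get

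$$\sigma'(Q)\le\sigma(P^*_Y)-1\le\sigma(P^*)-\sigma(P^*\vee Y)-1\le\sigma(P^*)-1<0,$$

a contradiction. $\square$

### 5.2. A random ordering

Let $F$ be a tree on $V$, rooted at $s$. Let $D(v)$ be the set of descendants of $v$, including $v$. Let $R$ be the set of nodes $v$ such that $D(v)$ contains a terminal, and let $\pi(v)$ be the first node of $R$ on the path from $v$ to $s$. The components of $F-R$ are called *branches*. We number them arbitrarily.

Let $\prec_1$ be a postorder of $F$, and let $\prec_2$ be the postorder obtained by reversing every list of children. In both, a node comes after its proper descendants. The two orders disagree on every pair of nodes neither of which descends from the other. Consequently,

$$\{u:u\preceq_1v\}\cap\{u:u\preceq_2v\}=D(v).\tag{4}$$

Choose $i\in\{1,2\}$ uniformly. Independently, choose one of the following orderings of $V$ uniformly.

- **(O1)** Use $\prec_i$.
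- **(O2)** List the nodes $v$ by decreasing position of $\pi(v)$ in $\prec_i$, breaking ties arbitrarily.
- **(O3)** Colour the branches red or blue, independently and uniformly. List the red branches in order of their numbers, each one internally according to $\prec_i$. Then list the remaining nodes.

This takes $O(n\log n)$ time and uses only $F$ and $T$.

**Lemma 9.** *Suppose that $z_F(P^*)=1$, and that the part $X$ which is not $F$-connected contains no terminal. With probability at least $1/24$, some prefix of the random ordering exposes $X$.*

*Proof.* The set $X$ induces two components $A$ and $B$ in $F$. Let $a$ and $b$ be their top nodes. All other parts are $F$-connected.

*Case 1: one of $a,b$ descends from the other.* Say $b\in D(a)$, so that $X\subseteq D(a)$. The part containing $s$ is $F$-connected and avoids $a$, so it avoids $D(a)$. By (4) and Lemma 8, one of the prefixes of $\prec_1$ and $\prec_2$ that end at $a$ exposes $X$. Thus (O1), with the right $i$, succeeds. The probability is at least $1/6$.

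*Case 2: neither descends from the other, and $X$ meets $R$.* Since $R$ is closed under taking ancestors, we may assume $a\in R$. As $\pi(b)\notin D(a)$, there is an $i$ with $a\prec_i\pi(b)$. Let $u$ be the first node of $\pi(X)$ in $\prec_i$.

We claim that $u\in X$. Indeed, $a\in\pi(A)\subseteq A$. If $b\in R$, then also $\pi(B)\subseteq B$. If $b\notin R$, then $\pi(B)=\{\pi(b)\}$, and this node comes after $a$.

So $u$ lies in $R$ and is not a terminal. It therefore has a child $c$ with a terminal in $D(c)$. The part $W$ of that terminal is $F$-connected and avoids $u$, so $W\subseteq D(c)$. Since $c\in R$, every $v\in W$ has $\pi(v)\in D(c)$, and hence $\pi(v)\prec_i u$.

The set $U=\{v:\pi(v)\succeq_i u\}$ is thus a prefix of (O2) that contains $X$ and avoids $W$. Lemma 8 with $U'=U$ shows that it exposes $X$. The probability is again at least $1/6$.

*Case 3: $X$ does not meet $R$.* Let $K$ and $K'$ be the branches containing $A$ and $B$. By symmetry, assume that the number of $K$ is at most that of $K'$.

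Branches contain no terminals. So a terminal part that meets $K$ contains the top node of $K$, and at most one terminal part does so. Choose a terminal part $W$ that avoids $K$. It also avoids $D(b)$, since otherwise it would contain $b$.

Condition on the event that (O3) is chosen and that $K$ and $K'$ are red. This event has probability at least $1/12$. Consider the prefix that ends at $b$ if $K\ne K'$, and at the last node of $K$ if $K=K'$. It contains $X$.

Pair each outcome with the one obtained by changing $i$ and reversing the colours of all branches other than $K$ and $K'$. Paired outcomes are equally likely. By (4), their two prefixes intersect within $K\cup D(b)$, which avoids $W$. By Lemma 8, one prefix in each pair exposes $X$. The probability is therefore at least $1/24$. $\square$

### 5.3. Finding the partition

We return to an arbitrary vector $x\ge0$. The algorithm is as follows.

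1. Sample a tree by Lemma 6, with any ordering. By Lemma 4(i), find a partition $P_0$ of $V$ that minimizes $\sigma$ among those admissible for this tree. If $P_0$ separates $T$, return it. Otherwise let $C\in P_0$ contain $T$, and carry out Steps 2–4 in the subgraph induced by $C$.
2. Sample a tree $F$ by Lemma 6, with any ordering.
3. Draw the random ordering of Section 5.2 from $F$. Sample a tree $F'$ by Lemma 6 with this ordering.
4. Apply Lemma 4(ii) to the pairs $(F,*)$, $(*,F)$, $(F,F')$ and $(F',F)$. Let $Q$ have the least $\sigma$ among the four partitions found.
5. Return whichever of $P_0$ and $(P_0\setminus\{C\})\cup Q$ has the larger violation.

**Theorem 1.** *For every $x\in\mathbb R_+^E$, the algorithm returns a partition of maximum violation with probability at least $1/200$. It solves one minimum cut problem and at most four directed Steiner cut problems with $|T|-1$ sinks, all in networks of size $O(m+n\log n)$. It thus needs at most $4|T|-3$ minimum cuts. The remaining work takes $m^{1+o(1)}$ time.*

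*Proof.* The bounds on the work follow from Lemmas 4 and 6.

Apply (3) to an optimal partition of $V$. The tree of Step 1 has excess zero for it with probability at least $9/10$, and in that case $P_0$ is optimal. Condition on such an outcome. By Lemma 2 we are done, unless $T$ lies in a strong set $C\in P_0$ and the partition $P^*$ of the subgraph induced by $C$ has $\sigma(P^*)<1$. In that case it suffices that $P^*$ fit one of the four pairs.

By (3), $\mathbb E\,z_F(P^*)\le11/10$. Markov's inequality gives $z_F(P^*)\le1$ with probability at least $9/20$. Condition on such a tree $F$.

Suppose first that every part without terminals is $F$-connected. Then there is a terminal part $W$ such that all other parts are $F$-connected. So $P^*$ fits $(*,F)$ if $s\in W$, and it fits $(F,*)$ otherwise.

Suppose next that a part $X$ without terminals is not $F$-connected. By Lemma 9, some prefix of the ordering exposes $X$ with probability at least $1/24$. Condition on such an ordering, and apply (3) twice to $F'$.

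- For an optimal partition of that prefix having $X$ as a set, (3) shows that $X$ fails to be $F'$-connected with probability at most $1/10$.
- For $P^*$, it shows that $z_{F'}(P^*)\ge2$ with probability at most $11/20$.

So with probability at least $7/20$, the part $X$ and some terminal part $W$ are both $F'$-connected. All parts outside $X\cup W$ are $F$-connected, and one of them is a terminal part. Hence $P^*$ fits $(F',F)$ if $s\in W$, and it fits $(F,F')$ otherwise.

The probability of success is at least $\frac9{10}\cdot\frac9{20}\cdot\frac1{24}\cdot\frac7{20}>\frac1{200}$. $\square$

**Corollary 1.** *Let $0<\eta\le1/3$. A partition of maximum violation can be found with probability at least $1-\eta$ using $O(|T|\log(1/\eta))$ minimum cuts in networks of size $O(m+n\log n)$, and $m^{1+o(1)}\log(1/\eta)$ further time. An inequality reported as violated is always violated. The total time is*

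*(i) $|T|\,m^{1+o(1)}\log(1/\eta)$, if the entries of $x$ are polynomially bounded and have a polynomially bounded common denominator;*

*(ii) $O(|T|(m+n\log n)^2\log(1/\eta))$ arithmetic operations and comparisons, for arbitrary $x\ge0$.*

*Proof.* Repeat the algorithm independently, evaluate each violation directly, and keep the best partition. Use [5] for the cuts in (i). For (ii), use the strongly polynomial maximum flow bound of [19], which is the product of the numbers of nodes and arcs. The capacities $q(e)$ are found by binary search with $O(\log n)$ comparisons each. $\square$

## 6. A lower bound

Theorem 1 reduces separation to directed Steiner cuts. There is also a reduction in the other direction.

**Lemma 10.** *Given a directed Steiner cut problem with $\ell$ sinks and optimal value $\lambda$, one can construct in linear time an instance with $m=O(n)$, $|T|=\ell+1$ and $x\in[0,1]^E$ whose maximum violation is $1-\min\{1,\lambda\}$.*

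*Proof.* Discard loops and reduce all capacities above 1 to 1. Add a new root $s$, joined to the old one by a path of two arcs of capacity 1. Replace each sink in the list of sinks by a new node, joined from it by an arc of capacity 1. Make all out-degrees at most two by inserting binary out-trees whose arcs have capacity 1. An acyclic flow of value at most 1 carries at most 1 on each arc, so these steps preserve $\min\{1,\lambda\}$.

Next, replace each node other than $s$ and the sinks by four copies. Replace each arc by all arcs between the copies of its ends, dividing its capacity equally. Maximum flow values do not change, since a flow can be spread evenly over the copies or summed over them.

Let $V$ be the resulting node set and $c$ the capacities. Let $d(v)$ be the total capacity leaving $v$. For every $v\ne s$ we have $d(v)\le1/2$ and $c(s,v)\le d(v)$, where absent arcs have capacity zero.

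Let $T$ consist of $s$ and the sinks. For distinct $u,v\ne s$ joined by an arc, create an edge with $x(uv)=c(u,v)+c(v,u)$. For each $v\ne s$, create an edge with

$$x(sv)=1-d(v)+c(s,v).$$

Then $0\le x\le1$ and $m=O(n)$.

For $Z\subseteq V\setminus\{s\}$, let $P^Z$ consist of $V\setminus Z$ and the singletons of $Z$. In $x(\delta(P^Z))$, the terms $-d(v)$ cancel all arcs whose tails lie in $Z$. Hence $\sigma(P^Z)$ is the total capacity of the arcs entering $Z$.

If $s\notin W$ and $|W|\ge2$, then $x(E(W))\le|W|/2\le|W|-1$. So splitting $W$ into singletons does not increase $\sigma$. Therefore every partition $P$ whose set containing $s$ is $V\setminus Z$ satisfies $\sigma(P)\ge\sigma(P^Z)\ge0$. Moreover, $P$ separates $T$ exactly when $Z$ contains a sink. The lemma follows. $\square$

The *Orthogonal Vectors hypothesis* concerns the problem of deciding, for sets $A,B\subseteq\{0,1\}^d$ of size $N$, whether some $a\in A$ and $b\in B$ are orthogonal. It states that no bounded-error randomized algorithm solves this in time $O(N^{2-\varepsilon}d^{O(1)})$ for any $\varepsilon>0$. It follows from the randomized Strong Exponential Time Hypothesis [22]. The layered network below is in the spirit of Krauthgamer and Trabelsi [18].

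**Theorem 2.** *Assume the Orthogonal Vectors hypothesis, and let $0<\varepsilon<\alpha\le1$. No bounded-error randomized algorithm decides in time $O(n^{1+\alpha-\varepsilon})$ whether $x$ violates an inequality (1). This holds even if $m=O(n)$, $|T|=O(n^\alpha)$, and $x\in[0,1]^E$ has a common denominator of size $O(n)$.*

*Proof.* Split $B$ into $O(N^{1-\alpha})$ groups of at most $\lceil N^\alpha\rceil$ vectors. For each group, build a digraph with a root, a node for each $a\in A$, a node for each coordinate $j$, and a sink for each $b$ in the group. The root has an arc of capacity $1/N$ to each $a$. There are arcs of capacity 1 from $a$ to $j$ when $a_j=1$, and from $j$ to $b$ when $b_j=1$.

The maximum flow to $b$ equals the fraction of vectors in $A$ that are not orthogonal to $b$. So $\lambda<1$ exactly when some vector of the group is orthogonal to a vector of $A$.

Lemma 10 gives an instance with $N\le n=O(Nd)$ and common denominator $16N$, which has all the stated properties. Suppose the algorithm existed, and run it $O(\log N)$ times per group to reduce the error. This would solve Orthogonal Vectors in time $O(N^{2-\varepsilon}d^{O(1)}\log N)$, contrary to the hypothesis. $\square$

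On these instances Corollary 1(i) gives time $n^{1+\alpha+o(1)}$, so the exponents match.

## 7. Final remarks

Our algorithm is of Monte Carlo type: with small probability it misses a violated inequality. Lemma 4 also gives a slower deterministic algorithm. Find $P_0$ with $n$ minimum cuts [2]. On the strong set $C$, the vector $x$ dominates a convex combination of $O(m)$ spanning trees, which the algorithm of Gabow and Manu [12] finds in $O(n^3m\log n)$ time. The weighted average excess of these trees for $P^*$ is at most $\sigma(P^*)<1$, so one of them has excess zero. Trying $(F,*)$ for each tree $F$ finds the optimum with $O(m|T|)$ minimum cuts in networks of size $O(M)$. We do not know whether $O(|T|)$ cuts and almost-linear further time suffice deterministically.

The algorithm of [3] minimizes $\sigma$ over the partitions that separate two given terminals, whatever the value of that minimum. Ours is guaranteed to find this minimum only when it is less than $\mu(V)+1$. By Lemma 2, no other case is needed to find a most violated inequality (1).
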